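# Snowball-Augmented Poisson Subsampling for the Partially Linear Additive Cox Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In large survival studies, the number $K$ of spline functions in a partially linear additive Cox model is chosen for the full sample of size $n$, and it can be large compared with an affordable subsample. We propose an estimator that has the normal limit and covariance matrix stated by Han et al. (2026) for Poisson subsampling, with no condition linking $K$, the subsample size $r$ and the pilot size $r_0$. The method adds $o(r)$ records to the Poisson subsample. These are drawn in snowball fashion from the knot intervals of records already seen, and they give an exactly unbiased estimate of the error left by one Newton step. A two-step algorithm is valid under continuity assumptions, for a pilot that grows arbitrarily slowly, whenever $K^2\log n=o(n)$. A change of design is necessary: when $K/r\to\infty$, no estimator based on a uniform Poisson subsample attains the rate $r^{-1/2}$ in general. We also show that the estimator of Han et al. can have a bias of order $K/r_0$ even when the additive components vanish.

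## 1 Introduction

Subsampling replaces an expensive fit by a fit to a small part of the data. Its theory usually treats the number of parameters as small relative to the subsample. This is restrictive for spline models, whose dimension grows with the full sample.

Optimal subsampling probabilities were derived by Wang, Zhu and Ma (2018) for logistic regression and by Wang, Zou and Wang (2022) for Poisson designs. Wang, Wang and Hu (2026) reduced the variance further by stratification. For the Cox model, Keret and Gorfine (2023) and Zhang et al. (2024) developed optimal designs, while Wang, Zeng and Lin (2024) and Su and Wang (2025) sharpened a subsample fit with a pass over the full data. These results concern a fixed number of regression coefficients.

The work closest to this article is Han et al. (2026), on the partially linear additive Cox (PLA-Cox) model of Huang (1999). They estimate the spline coefficients from a pilot and solve a decorrelated score equation on a Poisson subsample. Their Theorem 1 states that the solution is asymptotically normal around the full data estimator. Their construction needs more pilot records than spline coefficients. General bias corrections are also limited by dimension. From $r$ independent observations, the jackknife theory of Lin et al. (2024) covers dimensions up to about $r^{2/3}$. The higher-order method of Chang and Kuchibhotla (2026) covers linear projection parameters in dimension $o(r/\log^2r)$.

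In this article we remove the dependence on the spline dimension by changing the design slightly. There are three contributions. First, we obtain the normal limit of Han et al., with the same covariance, from $r+o(r)$ records, and $K$ may be arbitrarily larger than $r$ and $r_0$. Second, when one full pass is allowed, as it is for computing L-optimal probabilities, we obtain an exactly unbiased estimator of the full data fit with error $o_P(r^{-1/2})$. Third, we show that the theorem of Han et al. needs a further restriction, and that for $K\gg r$ no estimator can achieve its conclusion in general under uniform Poisson subsampling.

Several ingredients are borrowed. Tree expansions of implicit functions are classical (Wright, 1989). So is their evaluation by random walks and branching processes (Forsythe and Leibler, 1950; Ermakov, 1973), and Andoni et al. (2019) study the linear case in sublinear time. Random truncation of a series follows Rhee and Glynn (2015), and snowball sampling is due to Goodman (1961). The correction terms resemble the higher-order influence functions of Robins et al. (2008). Our main step is to evaluate each tree outward from its centre, so that variance and cost are both summable. It is related in spirit to the bidirectional estimator of Lofgren et al. (2016).

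Section 2 constructs the estimator and gives its properties. Section 3 presents the two-step algorithm. Section 4 describes the limits of Poisson subsampling alone, and Section 5 concludes. The Supplementary Material contains the proofs.

## 2 Snowball-Augmented Subsampling Estimation

The failure time $T$ and censoring time $T_c$ are independent given $X\in\mathbb R^p$ and $Z\in[0,1]^q$, where $p$ and $q$ are fixed. Follow-up ends at $\tau$, so we observe $Y=\min(T,T_c,\tau)$ and $\Delta=I\{T\le\min(T_c,\tau)\}$. The PLA-Cox model has hazard

$$\lambda_0(t)e^{\eta_0},\qquad \eta_0=\beta_0'X+\sum_{j=1}^q g_j(Z_j).\tag{1}$$

Each $g_j$ is approximated by $K$ B-splines of a fixed degree $\varrho\ge1$. Put $V_i=(X_i',B(Z_i)')'$ and $\theta=(\beta',\alpha')'\in\mathbb R^{p+qK}$. We write $[x]_\beta$ for the first $p$ coordinates of $x$, $e_l$ for the $l$th unit vector and $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum.

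Given data $\mathcal D_n=\{(X_i,Z_i,\Delta_i,Y_i)\}_{i=1}^n$ and weights $w_i$, let $N_i(t)=\Delta_iI(Y_i\le t)$, $\bar N=n^{-1}\sum_iw_iN_i$, and

$$S^{(k)}(t)=\frac1n\sum_jw_jI(Y_j\ge t)e^{\theta'V_j}V_j^{\otimes k},\qquad 
\ell_w(\theta)=-\frac1n\sum_iw_i\Delta_i\{\theta'V_i-\log S^{(0)}(Y_i)\}.$$

The full data criterion $\ell$ has $w_i=1$. It is unchanged when a constant is added to the spline coefficients of one covariate. We therefore define $\hat\theta_F=(\hat\beta_F',\hat\alpha_F')'$ as the minimizer of

$$L(\theta)=\ell(\theta)+\tfrac12\sum_{j=1}^q\bar\alpha_j^2,$$

where $\bar\alpha_j$ is the mean of the coefficients of the $j$th covariate. The penalty only centres the coefficients and does not affect $\hat\beta_F$.

Let $0<r\pi_i\le1$ and $\sum_i\pi_i\le1$. Poisson subsampling draws independent $\xi_i\sim\text{Bernoulli}(r\pi_i)$, and $\ell^*$ denotes $\ell_w$ with $w_i=w_i^*=\xi_i/(r\pi_i)$. Suppose that a pilot supplies a centred vector $\tilde\theta=(\tilde\beta',\tilde\alpha')'$ and a symmetric invertible matrix $\tilde H$ approximating $\nabla^2L(\tilde\theta)$. Our estimator is

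$$\hat\beta=\tilde\beta-[\tilde H^{-1}\nabla\ell^*(\tilde\theta)]_\beta+\hat b.\tag{2}$$

By block inversion, the first two terms form a Newton step for the decorrelated score. The last term estimates

$$b=\hat\beta_F-\tilde\beta+[\tilde H^{-1}\nabla\ell(\tilde\theta)]_\beta .$$

For a spline coordinate $s$, let $\mathcal I_s$ list the records in the support of that B-spline, and put $\mu_s=1/K$. For a coordinate of $X$, let $\mathcal I_s=\{1,\dots,n\}$ and $\mu_s=1$. Write $D=\operatorname{diag}(\mu_s)$. The lists depend only on $Z_1,\dots,Z_n$. The construction of $\hat b$, which has four parts, uses only their lengths and records drawn uniformly from them.

**Tree expansion.** Let $G_k$ be the $k$th derivative at $y=0$ of $y'\tilde Hy/2-L(\tilde\theta+y)$, and define

$$F_k[x_1,\dots,x_k]=\frac1{k!}\tilde H^{-1}G_{k+1}[\,\cdot\,,x_1,\dots,x_k],\qquad k\ge0.$$

The equation $\nabla L(\tilde\theta+y)=0$ becomes $y=\sum_kF_k[y,\dots,y]$. For an ordered rooted tree $\mathcal T$ whose root has subtrees $\mathcal T_1,\dots,\mathcal T_k$, put

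$$x(\mathcal T)=F_k[x(\mathcal T_1),\dots,x(\mathcal T_k)].$$

Lemma 2 shows that $b$ is the sum of $[x(\mathcal T)]_\beta$ over trees with at least two vertices. Call a vertex *light* if it has at most one child, and let $a(\mathcal T)$ count the light vertices. Each light vertex contributes a small factor when the pilot is good.

**Splitting.** Fix $l\le p$ and a tree with at least two vertices, and write $a=a(\mathcal T)$. Attach to the root an extra leaf $*$, not counted as light, and set $x(*)=\tilde H^{-1}e_l$. Lemma 3 finds an edge or vertex, the *centre*, whose removal leaves branches $\mathcal B_1,\dots,\mathcal B_k$, rooted next to the centre, such that

$$e_l'x(\mathcal T)=\Phi[x(\mathcal B_1),\dots,x(\mathcal B_k)],\qquad \sum_ja(\mathcal B_j)=a,\qquad \max_ja(\mathcal B_j)\le\lceil a/2\rceil.\tag{3}$$

Here $\Phi=\tilde H$ if the centre is an edge, and $\Phi=G_k/(k-1)!$ if it is a vertex.

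**Snowballs.** A *probe* for a $k$-linear form is a randomized procedure returning a number $\zeta$ and vectors $u_1,\dots,u_k$ with $\|u_j\|_1\le1$, such that the form equals $E(\zeta\prod_ju_j'x_j)$. Lemma 1 gives explicit probes that draw $O(k+1)$ records on average.

For $\|u\|_1\le1$, define $\operatorname{Sn}(u,\mathcal B)$ recursively. If $\mathcal B=*$, return $u'x(*)$. Otherwise let $\mathcal B^1,\dots,\mathcal B^k$ be the subtrees at the root. Run the probe for $u'F_k$ and return $\zeta\prod_j\operatorname{Sn}(u_j,\mathcal B^j)$, using independent calls. Typically $u_j$ is proportional to the vector $V$ of a record just drawn, so that record determines which lists are visited next.

**The correction.** Fix an integer $M$ and a budget $r_1>0$. To form $\hat x_l(\mathcal T)$, run the probe for $\Phi$ in (3). Multiply $\zeta$ by the product over $j$ of the averages of $M^{2a(\mathcal B_j)}$ independent calls to $\operatorname{Sn}(u_j,\mathcal B_j)$. Then set

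$$\hat b_l=\sum_{\mathcal T}\frac1{\nu(\mathcal T)}\sum_{m=1}^{P_{\mathcal T}}\hat x_l^{(m)}(\mathcal T),\qquad \nu(\mathcal T)=r_1M^{1-a(\mathcal T)-\lceil a(\mathcal T)/2\rceil}.\tag{4}$$

The sum is over trees with at least two vertices. The $P_{\mathcal T}$ are independent Poisson variables with means $\nu(\mathcal T)$, and the copies $\hat x_l^{(m)}$ are independent. For large $M$ we have $\sum_{\mathcal T}\nu(\mathcal T)<\infty$, so only finitely many trees are drawn.

To describe the limiting covariance, let

$$\varphi_i(w,\theta,H)=\left[H^{-1}\int_0^\tau\Big\{V_i-\frac{S^{(1)}(t)}{S^{(0)}(t)}\Big\}\Big\{dN_i(t)-I(Y_i\ge t)e^{\theta'V_i}\frac{d\bar N(t)}{S^{(0)}(t)}\Big\}\right]_\beta .$$

With $H_F=\nabla^2L(\hat\theta_F)$, define

$$\varphi_i=\varphi_i(\mathbf 1,\hat\theta_F,H_F),\qquad \Psi^{-1}=[H_F^{-1}]_{\beta\beta},\qquad \Sigma=\frac1{n^2}\sum_i\frac{\varphi_i^{\otimes2}}{r\pi_i}.$$

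Thus $\Sigma$ is the matrix $\Psi^{-1}\Gamma\Psi^{-1}$ of Han et al., with the Breslow estimator in place of the unknown cumulative baseline hazard. We use the following conditions, in which $A\ge1$ is fixed.

- **(C1)** $n^{-1}\sum_iI(Y_i=\tau)\ge1/A$.
- **(C2)** $\|X_i\|_\infty\le A$ for all $i$, and $|\mathcal I_s|\le An\mu_s$ for all $s$.
- **(C3)** $\|\tilde\theta\|_\infty\le A$, $\|\tilde H^{-1}D\|_\infty\le A$, and
$$\epsilon:=\max\big\{\|D^{-1}\nabla L(\tilde\theta)\|_\infty,\ \|D^{-1}(\nabla^2L(\tilde\theta)-\tilde H)\|_\infty\big\}\le1/M.$$
- **(C4)** $n\pi_i\ge1/A$ for all $i$, and the eigenvalues of $n^{-1}\sum_i\varphi_i^{\otimes2}$ are at least $1/A$.

Condition (C1) keeps the risk sets large, and (C2) prevents the data from piling up in one knot interval. Condition (C3) asks for a consistent pilot, but at no rate relative to $r$, because $M$ may diverge arbitrarily slowly. Condition (C4) bounds the weights and excludes a degenerate limit. All four are verified under model (1) in Section 3.

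In the next two theorems the data, pilot and probabilities are held fixed, and model (1) need not hold.

**Theorem 1.** *Assume (C1)–(C4). Let $r\to\infty$, $r=o(n)$, $M\to\infty$ and $r_1=r/M$. Then, for any sequence $K$,*

$$\hat\beta-\hat\beta_F=\frac1n\sum_i(w_i^*-1)\varphi_i+O_P\{r^{-1}+(Mr)^{-1/2}\},$$

*and*

$$\Sigma^{-1/2}(\hat\beta-\hat\beta_F)\xrightarrow{d}\mathcal N(0,I).$$

*The expected number of records drawn for the correction is $O(r/M)=o(r)$.*

The proof rests on a finite-sample bound whose constants involve neither $K$ nor $n$.

**Theorem 2.** *There are constants $M_0$ and $C$, depending only on $(A,p,q)$, with the following property. If (C1)–(C3) hold with $M\ge M_0$, then $\hat\theta_F$ exists and is unique, and for every $r_1>0$,*

$$E\hat b=b,\qquad E|\hat b-b|^2\le\frac{C}{M^2r_1}.$$

*The expected number of records drawn to compute $\hat b$ is at most $Cr_1$.*

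**Remark 1.** Computing L-optimal probabilities takes a pass over all records. If a pass is affordable, one can instead compute $\nabla\ell(\tilde\theta)$ exactly, after sorting the times, and use

$$\check\beta=\tilde\beta-[\tilde H^{-1}\nabla\ell(\tilde\theta)]_\beta+\hat b$$

with $r_1=r$. Theorem 2 gives $E\check\beta=\hat\beta_F$ and $E|\check\beta-\hat\beta_F|^2\le C/(M^2r)=o(1/r)$. This is of smaller order than $\Sigma$ for every choice of probabilities. Without $\hat b$, it is a one-step estimator of the kind studied by Wang, Zeng and Lin (2024), whose error $b$ is fixed by the pilot.

## 3 Two-Step Subsampling Algorithm

When $K>r_0$, the pilot cannot be fitted in the full spline basis, and its Hessian is singular. We fit it in a coarse basis and smooth its Hessian.

**Step 1: Coarse Pilot and Subsampling Probabilities.** Draw a uniform Poisson pilot of expected size $r_0$ and realized size $r_0^*$. Let $w_i^0=n/r_0^*$ on the pilot and $w_i^0=0$ elsewhere. Fit (1) to the pilot with $K_0$ B-splines per covariate on equally spaced knots, obtaining $\tilde\beta$ and $\tilde g_j$. Choose a point $z_s$ in the support of each fine B-spline, and let $\tilde\alpha$ consist of the values $\tilde g_j(z_s)$, centred for each $j$.

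Divide $[0,1]^q$ into cubes of side $1/K_0$. Let $V_i^\circ=(X_i',B(Z_i^\circ)')'$, where $Z_i^\circ$ is uniform on the cube containing $Z_i$. With $E^\circ$ denoting integration over $Z_i^\circ$, put

$$\tilde S^{(k)}(t)=\frac1n\sum_iw_i^0I(Y_i\ge t)e^{\tilde\theta'V_i}E^\circ(V_i^{\circ\otimes k}),$$

$$\tilde H=\frac1n\sum_iw_i^0\Delta_i\left[\frac{\tilde S^{(2)}}{\tilde S^{(0)}}-\Big(\frac{\tilde S^{(1)}}{\tilde S^{(0)}}\Big)^{\otimes2}\right](Y_i)+\nabla^2(L-\ell).$$

Since $\Sigma$ is unchanged, we keep the hybrid L-optimal rule of Han et al. For a fixed $\delta\in(0,1]$, it is

$$\pi_i^{\rm opt}=(1-\delta)\frac{|\Psi\varphi_i|}{\sum_j|\Psi\varphi_j|}+\frac\delta n.$$

We obtain $\pi_i$ by substituting $([\tilde H^{-1}]_{\beta\beta})^{-1}$ for $\Psi$ and $\varphi_i(w^0,\tilde\theta,\tilde H)$ for $\varphi_i$, and truncating at $1/r$. When $\delta=1$, the values $(X_i,Y_i,\Delta_i)$ of unsampled records are never read.

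**Step 2: Final Subsample and Correction.** Draw the Poisson subsample and, independently, the snowballs. The procedure is as follows.

> **Algorithm 1: Snowball-Augmented Poisson Subsampling**
>
> **Input:** $\mathcal D_n$, the lists $\mathcal I_s$, and $r_0,K_0,r,M,\delta$.
>
> 1. Draw the pilot and compute $\tilde\theta$, $\tilde H$ and $\pi_i$.
> 2. Draw the Poisson subsample and compute $\nabla\ell^*(\tilde\theta)$.
> 3. Compute $\hat b$ from (4) with $r_1=r/M$.
> 4. Return $\hat\beta$ from (2) and $\hat\Sigma=n^{-2}\sum_iw_i^{*2}\varphi_i(w^*,\tilde\theta,\tilde H)^{\otimes2}$.

Suppose now that the records are independent and identically distributed under (1). Their distribution may depend on $n$, provided that the bounds and the modulus below do not.

- **(A1)** $X$, $\beta_0$ and the $g_j$ are bounded. The quantity $\Lambda_0(\tau)=\int_0^\tau\lambda_0$ is bounded away from zero and infinity, and $P(T_c\ge\tau\mid X,Z)$ is bounded away from zero.
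- **(A2)** $Z$ has a density $f$ bounded away from zero and infinity. The eigenvalues of $E\operatorname{cov}(X\mid Z)$ are bounded away from zero. Ratios of knot spacings are bounded.
- **(A3)** The $g_j$ and the functions $z\mapsto f(z)E\{I(Y\ge t)e^{\eta_0}(1,X')'\mid Z=z\}$, $t\le\tau$, have a common modulus of continuity $\omega$, with $\omega(0+)=0$.

Conditions (A1) and (A2) are of the usual kind for this model (Huang, 1999). Condition (A3) involves no derivatives. Put

$$\epsilon_n=\omega(1/K_0)+\omega(1/K)+K_0\sqrt{\log r_0/r_0}+K\sqrt{\log n/n}.$$

**Theorem 3.** *Assume (A1)–(A3). Let $r_0,K_0,K,r,M\to\infty$, with $r_0\le n$, $r=o(n)$ and $M\epsilon_n\to0$. Then (C1)–(C4) hold for a fixed $A$ with probability tending to one. Consequently, conditional on $\mathcal D_n$ and the pilot, in probability,*

$$\Sigma^{-1/2}(\hat\beta-\hat\beta_F)\xrightarrow{d}\mathcal N(0,I).$$

*Moreover, $r(\hat\Sigma-\Sigma)\to0$ and $\max_i|\pi_i/\pi_i^{\rm opt}-1|\to0$ in probability.*

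Suitable $K_0$ and $M$ exist whenever $r_0,K\to\infty$ and $K^2\log n=o(n)$. For example, suppose that $\omega$ is a Hölder modulus of any unknown positive order. Then $K_0\asymp r_0^{1/3}$ and $M=\lceil\log r_0\rceil$ work for all $K_0\le K\le n^{0.49}$. Wald regions based on $\hat\Sigma$ are asymptotically valid for $\hat\beta_F$, and also for $\beta_0$ whenever $\hat\beta_F-\beta_0=o_P(r^{-1/2})$.

## 4 Limits of Poisson Subsampling Alone

Han et al. fit the pilot in the full basis, obtaining $\tilde\alpha_0$ and the projection matrix $\tilde W_0=\nabla^2_{\beta\alpha}\ell^{0*}(\nabla^2_{\alpha\alpha}\ell^{0*})^{-1}$. Here $\ell^{0*}$ is the pilot criterion, its derivatives are taken at the pilot fit, and the redundant constant is removed from the basis. Their estimator solves

$$\nabla_\beta\ell^*(\beta,\tilde\alpha_0)-\tilde W_0\nabla_\alpha\ell^*(\beta,\tilde\alpha_0)=0.\tag{5}$$

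Their Theorem 1 restricts the two sizes only through $r_0=o(n)$ and $r=o(n)$. This does not suffice.

**Proposition 1.** *Fix a distribution satisfying (A1) and (A2) with $p=q=1$, $g_1=0$, $\beta_0\neq0$, and $Z$ uniform and independent of $(X,T,T_c)$. Let $\pi_i=1/n$, $r=o(n)$, $K\to\infty$, $K^2\log r_0=o(r_0)$ and $\sqrt rK/r_0\to\infty$. There is a constant $b_0\ne0$ such that every consistent root $\beta^\dagger$ of (5) satisfies*

$$(r_0/K)(\beta^\dagger-\hat\beta_F)\xrightarrow{P}b_0.$$

*In particular, $\sqrt r\,|\beta^\dagger-\hat\beta_F|\to\infty$ in probability.*

An example is $r_0=\sqrt r$ and $K\asymp\log r$. For larger $K$, the obstacle lies in the design itself. The next result uses a random-sign construction in the manner of Robins et al. (2009).

**Theorem 4.** *Let $p=q=1$, let the knots be equally spaced, and let $K,r\to\infty$. Suppose that*

$$\rho_n\to0,\qquad \rho_n=o(\sqrt K/r),\qquad K\sqrt{\log n/n}=o(\rho_n).$$

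*There are finite families $\mathcal P_n$ of distributions, satisfying (1) and (A1)–(A3) with common bounds and modulus, such that*

$$\liminf_{n\to\infty}\ \inf_{\bar\beta}\ \max_{P\in\mathcal P_n}P(|\bar\beta-\hat\beta_F|\ge\rho_n)\ge\tfrac12 .$$

*The infimum is over all randomized estimators that use $Z_1,\dots,Z_n$ and uniform Poisson subsamples of total expected size $O(r)$.*

For sufficiently large $n$, the rate $r^{-1/2}$ is therefore unattainable when $K/r\to\infty$, and no rate can be guaranteed when $K\ge r^2$. On the same families, Algorithm 1 with $\delta=1$ and $r_0=o(r)$ is asymptotically normal at rate $r^{-1/2}$. It uses the same information about $Z$ and draws $r+o(r)$ records on average.

## 5 Concluding Remarks

A vanishing fraction of linked records frees Poisson subsampling in the PLA-Cox model from any relation between the spline dimension and the subsample sizes. The limiting covariance and the L-optimal probabilities are preserved.

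Three limitations remain. First, the method needs the records indexed by knot interval. Second, $M$ must be small relative to the reciprocal of the pilot error, and a data-driven choice would be useful. Third, our constants are not optimized and may be large. We have not carried out a numerical study and make no claim about performance at moderate sample sizes.

## Supplementary Material

Below, $c$ and $C$ are positive constants that depend only on the fixed quantities in the conditions in force. The number of vertices of $\mathcal T$ is $|\mathcal T|$.

### S.1 Three lemmas

**Lemma 1.** *Assume (C1)–(C3), and let $k\ge0$ and $\|u\|_1\le1$. Each of $u'F_k$, $G_{k+1}/k!$ and $\tilde H$ has a probe with $E\zeta^2\le C^{k+1}$ that draws at most $C(k+1)$ records on average. Also,*

$$\|F_k[x_1,\dots,x_k]\|_\infty\le C^{k+1}\prod_j\|x_j\|_\infty,$$

*and for $k\le1$ the factor $C^{k+1}$ can be replaced by $A\epsilon$.*

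*Proof.* Put $h_i=e^{\tilde\theta'V_i}$. B-splines are nonnegative and sum to one, so $\|V_i\|_1\le pA+q$. Hence $1/\bar h\le h_i\le\bar h$ for a known constant $\bar h$, and $S(t)=n^{-1}\sum_jI(Y_j\ge t)h_j\ge c$.

Let $Q_t$ give record $j$ mass $I(Y_j\ge t)h_j/\{nS(t)\}$. To draw from $Q_t$, propose uniform records and accept with probability $I(Y_j\ge t)h_j/\bar h$. The number of proposals is geometric with mean $\bar h/S(t)\le C$.

Write $\ell=\ell_1+\ell_2$, where $\ell_1=-n^{-1}\sum_i\Delta_i\theta'V_i$. The formula for cumulants in terms of moments gives

$$\nabla^{k+1}\ell_2(\tilde\theta)[x_0,\dots,x_k]=\frac1n\sum_i\Delta_i\sum_\Pi(-1)^{|\Pi|-1}(|\Pi|-1)!\prod_{J\in\Pi}Q_{Y_i}\Big(\prod_{m\in J}x_m'V\Big),$$

where $\Pi$ runs over the partitions of $\{0,\dots,k\}$. Let $c_k=\sum_\Pi(|\Pi|-1)!$. Counting ordered partitions gives $c_k\le(k+1)^{k+1}\le C^{k+1}k!$.

For a coordinate $s$, carry out the following steps with fresh randomness.

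1. Draw $i$ uniformly and put $t=Y_i$. Draw $\Pi$ with probability $(|\Pi|-1)!/c_k$.
2. Assign a uniform record $j\in\mathcal I_s$ to the block containing $0$. Assign independent draws from $Q_t$ to the other blocks.
3. Run the rejection sampler once more, and let $R$ be its number of proposals.
4. For $1\le m\le k$, let $u_m$ be the vector $V$ assigned to the block containing $m$. Put
$$\zeta=(-1)^{|\Pi|-1}\frac{c_k}{k!}\,\Delta_i\,\frac R{\bar h}\,\frac{|\mathcal I_s|}{n\mu_s}\,V_{js}I(Y_j\ge t)h_j .$$

If $\mathcal I_s$ is empty, take $\zeta=0$. Divide each $u_m$ by $pA+q$ and absorb these factors in $\zeta$. Since $E(R/\bar h\mid t)=1/S(t)$, this is a probe for $(k!\mu_s)^{-1}\nabla^{k+1}\ell_2(\tilde\theta)[e_s,\cdot]$. It obeys the stated bounds by (C2).

The case $k=1$ gives $\|D^{-1}\nabla^2\ell(\tilde\theta)\|_\infty\le C$. The penalty satisfies $\|D^{-1}\nabla^2(L-\ell)\|_\infty=1$, so (C3) gives $\|D^{-1}\tilde H\|_\infty\le C$.

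The form $(k!\mu_s)^{-1}G_{k+1}[e_s,\cdot]$ is the negative of the one just treated, plus an extra term when $k\le1$. For $k=0$ this term is $(n\mu_s)^{-1}\sum_i\Delta_iV_{is}$, which is probed by one draw from $\mathcal I_s$. The penalty has zero gradient because $\tilde\theta$ is centred. For $k=1$ the extra term is a known row of bounded $\ell_1$ norm. A sum of two forms is probed by choosing one at random and doubling $\zeta$.

Next, $u'F_k$ is a linear combination of these forms with coefficient vector $y=D\tilde H^{-1}u$, and $\|y\|_1\le A$. Choose $s$ with probability $|y_s|/\|y\|_1$, and multiply $\zeta$ by $\|y\|_1\operatorname{sign}(y_s)$.

Finally, with $\tilde H_s$ denoting the $s$th column of $\tilde H$,

$$x_0'\tilde Hx=\sum_s\mu_s(e_s'x_0)(\mu_s^{-1}\tilde H_s)'x,\qquad G_{k+1}[x_0,\dots,x_k]/k!=x_0'\tilde HF_k[x_1,\dots,x_k].$$

Since $\sum_s\mu_s=p+q$ and $\|\mu_s^{-1}\tilde H_s\|_1\le C$, drawing $s$ proportionally to $\mu_s$ gives the other two probes. The norm bound follows from the probe with $u=e_s$, and its refinement from (C3). ∎

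**Lemma 2.** *Under (C1)–(C3), if $\epsilon$ is below a sufficiently small constant, then $L$ has a unique minimizer, and $y=\hat\theta_F-\tilde\theta$ equals the absolutely convergent sum $\sum_{\mathcal T}x(\mathcal T)$. Moreover,*

$$\|y\|_\infty\le C\epsilon,\qquad\|y-F_0\|_\infty\le C\epsilon\|F_0\|_\infty,\qquad\|\tilde H^{-1}H_F-I\|_\infty\le C\epsilon.$$

*Proof.* A rooted tree has fewer vertices with two or more children than leaves, so $|\mathcal T|\le2a(\mathcal T)-1$. There are at most $4^{m-1}$ ordered trees with $m$ vertices. Hence at most $16^a$ trees have $a$ light vertices.

The numbers of children sum to $|\mathcal T|-1$, so Lemma 1 gives

$$\|x(\mathcal T)\|_\infty\le C^{|\mathcal T|}\epsilon^{a(\mathcal T)}.\tag{S1}$$

This also holds for trees containing the leaf $*$, since $\|x(*)\|_\infty\le A$.

Thus $y=\sum_{\mathcal T}x(\mathcal T)$ converges absolutely and $\|y\|_\infty\le C\epsilon$. Grouping trees by the number of children of the root gives $y=\sum_kF_k[y,\dots,y]$.

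The function $z\mapsto\nabla L(\tilde\theta+zy)$ is real analytic on $\mathbb R$. By Lemma 1 its Taylor series at zero converges for $|z|<2$, and so represents it there. Therefore $\nabla L(\tilde\theta+y)=0$. In the same way,

$$\tilde H^{-1}\nabla^2L(\tilde\theta+y)=I-\sum_{k\ge1}kF_k[\,\cdot\,,y,\dots,y],$$

which is within $C\epsilon$ of $I$. The convex function $L$ thus has a stationary point with nonsingular Hessian, which is its unique minimizer. The fixed point equation gives $\|y-F_0\|_\infty\le C\epsilon\|y\|_\infty$, and the remaining bound follows. ∎

**Lemma 3.** *Every tree with at least two vertices has a centre satisfying (3).*

*Proof.* Here $a\ge2$. In the tree enlarged by $*$, the light vertices are the original vertices of degree at most two.

Start anywhere and move into a component containing more than $a/2$ light vertices, as long as removing the current vertex leaves such a component. No edge is crossed backwards, so the walk stops. It stops at a vertex $v\ne*$ all of whose components contain at most $a/2$ light vertices.

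If $v$ is not light, take it as the centre. Otherwise its one or two components contain $a-1$ light vertices in total, so the heaviest contains $\lfloor a/2\rfloor$. Take the edge leading to that component as the centre. In both cases the counts in (3) hold.

Place the tensor $G_k/(k-1)!$ at each original vertex of degree $k$, the vector $e_l$ at $*$, and $\tilde H^{-1}$ on each edge. Contracting all indices gives $e_l'x(\mathcal T)$. All these tensors are symmetric, so the contraction may be carried out towards any vertex or edge. Contracting towards the centre gives the identity in (3). For an edge, use $\tilde H^{-1}=\tilde H^{-1}\tilde H\tilde H^{-1}$. ∎

### S.2 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Given the output of a probe, the recursive calls are independent. Induction and Lemma 1 show that $\operatorname{Sn}(u,\mathcal B)$ has mean $u'x(\mathcal B)$ and second moment at most $C^{|\mathcal B|}$. It draws at most $C|\mathcal B|$ records on average. These bounds are uniform in $\|u\|_1\le1$.

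By (S1) and $\epsilon\le1/M$, the average of $M^{2a(\mathcal B)}$ calls has second moment at most

$$\|x(\mathcal B)\|_\infty^2+C^{|\mathcal B|}M^{-2a(\mathcal B)}\le C^{|\mathcal B|}M^{-2a(\mathcal B)},$$

after enlarging $C$. Now use (3) and $|\mathcal T|\le2a-1$. They show that

$$E\hat x_l(\mathcal T)=e_l'x(\mathcal T),\qquad E\hat x_l(\mathcal T)^2\le C^aM^{-2a},$$

and that one copy draws at most $CaM^{2\lceil a/2\rceil}$ records on average. Splitting matters here: second moments multiply across branches, whereas costs add.

The term of (4) belonging to $\mathcal T$ is compound Poisson, with mean $e_l'x(\mathcal T)$ and variance $E\hat x_l(\mathcal T)^2/\nu(\mathcal T)$. The terms are independent. For $M\ge M_0$ we have $\sum_{a\ge2}C^aM^{-\lfloor a/2\rfloor}\le C'/M$. Since at most $16^a$ trees have $a$ light vertices, the variances sum to at most

$$\frac1{Mr_1}\sum_{a\ge2}C^aM^{-\lfloor a/2\rfloor}\le\frac{C'}{M^2r_1}.$$

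The expected number of records is at most

$$r_1M\sum_{a\ge2}C^aM^{-\lfloor a/2\rfloor}\le C'r_1.$$

The series (4) therefore converges in $L_2$. Its mean is $b_l$ by Lemma 2, because $F_0=-\tilde H^{-1}\nabla\ell(\tilde\theta)$. Summing over $l\le p$ completes the proof. ∎

*Proof of Theorem 1.* For a triple $(w,\theta,H)$, write $h_i=e^{\theta'V_i}$, $v_i=[H^{-1}V_i]_\beta$, $S=S^{(0)}$, $S_v=[H^{-1}S^{(1)}]_\beta$ and $\bar v=S_v/S$. Then

$$\varphi_i(w,\theta,H)=\Delta_i\{v_i-\bar v(Y_i)\}-h_i\int_0^{Y_i}\{v_i-\bar v(t)\}\frac{d\bar N(t)}{S(t)}.\tag{S2}$$

Suppose that $h_i$ and $v_i$ are bounded, $S\ge c$, and $S,S_v,\bar N$ are bounded in supremum and total variation. Integration by parts then shows that (S2) is bounded and Lipschitz in $(h_i,v_i,S,S_v,\bar N)$, with the supremum norm on functions.

From now on these symbols refer to $(\mathbf 1,\tilde\theta,\tilde H)$, and a star indicates the weights $w^*$. Put $\tilde\varphi_i=\varphi_i(\mathbf 1,\tilde\theta,\tilde H)$. For $l\le p$ we have $\|\tilde H^{-1}e_l\|_\infty\le A$, and Lemma 2 gives $\|(H_F^{-1}-\tilde H^{-1})e_l\|_\infty\le C\epsilon$. Hence

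$$\max_i|\varphi_i|\le C,\qquad\max_i|\tilde\varphi_i-\varphi_i|\le C/M.\tag{S3}$$

By (C4), $\operatorname{var}(w_i^*)\le An/r$. Order the records by $Y_i$ and apply Kolmogorov's maximal inequality. This shows that $S^*-S$, $S_v^*-S_v$ and $\bar N^*-\bar N$ are uniformly $O_P(r^{-1/2})$. So is

$$R(t)=S_v^*(t)-\bar v(t)S^*(t)=\frac1n\sum_j(w_j^*-1)I(Y_j\ge t)h_j\{v_j-\bar v(t)\}.$$

Since $\bar v^*-\bar v=R/S^*$, definition (2) gives

$$\hat\beta-\hat\beta_F=\frac1n\sum_i(w_i^*-1)\Delta_i\{v_i-\bar v(Y_i)\}-\int\frac R{S^*}\,d\bar N^*+\hat b-b.$$

Replacing $S^*$ by $S$ changes the integral by $O_P(1/r)$. Replacing $\bar N^*$ by $\bar N$ then changes it by $n^{-2}\sum_{i,j}(w_i^*-1)(w_j^*-1)\kappa_{ij}$, with bounded nonrandom $\kappa_{ij}$. The diagonal part has $L_1$ norm $O(1/r)$, and the off-diagonal part has $L_2$ norm $O(1/r)$. Thus

$$\hat\beta-\hat\beta_F=\frac1n\sum_i(w_i^*-1)\tilde\varphi_i+\hat b-b+O_P(1/r).$$

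Theorem 2 and (S3) give the stated expansion and the count of records.

For a unit vector $u$, the Cauchy–Schwarz inequality, (S3) and (C4) give

$$r\,u'\Sigma u\ge\Big(n^{-1}\sum_i|u'\varphi_i|\Big)^2\ge c.$$

The leading sum has covariance $\Sigma+O(1/n)$, and its independent summands are bounded by $C/r$. The Lindeberg theorem completes the proof. ∎

### S.3 Proof of Theorem 3

Add a coordinate $V_0=1$ with $\mu_0=1$. Let $\mu_{ss'}=1/K$ if $s$ and $s'$ index overlapping B-splines of one covariate, and $\mu_{ss'}=\mu_s\mu_{s'}$ otherwise. Then

$$\mu_{ss'}\ge\mu_s\mu_{s'}\ge K^{-2},\qquad\sum_{s'}\mu_{ss'}\le C\mu_s,\qquad E|V_sV_{s'}|\le C\mu_{ss'}.$$

For a law $Q$ of $(Y,\Delta,V,\eta)$, put $S_{ss'}(t)=Q\{I(Y\ge t)e^\eta V_sV_{s'}\}$ and $\bar N_s(t)=Q\{\Delta I(Y\le t)V_s\}$. The gradient and Hessian of the partial likelihood criterion are

$$\dot\ell_s=\int\frac{S_{s0}}{S_{00}}d\bar N_0-\bar N_s(\tau),\qquad\ddot\ell_{ss'}=\int\Big(\frac{S_{ss'}}{S_{00}}-\frac{S_{s0}S_{s'0}}{S_{00}^2}\Big)d\bar N_0.$$

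These expressions and (S2) are unchanged when a constant is added to $\eta$, so we compare predictors up to constants.

A superscript $P$ denotes the population law with $\eta=\eta_0$. Under (1), $\dot\ell^P=0$. Put $H_0=\ddot\ell^P+\nabla^2(L-\ell)$. Call $Q$ *$\varepsilon$-close* to $P$ if, for all $s,s'$ and $t$,

$$|S_{ss'}(t)-S_{ss'}^P(t)|\le\varepsilon\mu_{ss'},\qquad|\bar N_s(t)-\bar N_s^P(t)|\le\varepsilon\mu_s.$$

**Lemma 4.** *Assume (A1) and (A2).*

*(i) We have $x'H_0x\ge c\,x'Dx$ for all $x$, and $\|H_0^{-1}D\|_\infty\le C$.*

*(ii) If $Q$ is $\varepsilon$-close to $P$ and $\varepsilon$ is small, then $|\dot\ell_s-\dot\ell_s^P|\le C\varepsilon\mu_s$ and $|\ddot\ell_{ss'}-\ddot\ell^P_{ss'}|\le C\varepsilon\mu_{ss'}$.*

*(iii) Take an independent sample of size $m\to\infty$ with $K^2\log m=o(m)$. With probability tending to one it satisfies (C1) and (C2), and its empirical law is $C(\varepsilon+K\sqrt{\log m/m})$-close to $P$ for all $\eta$ with $\sup|\eta-\eta_0|\le\varepsilon\le1$.*

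*Parts (ii) and (iii) also hold with any nonrandom bounded predictor in place of $\eta_0$.*

*Proof.* We use two published facts. For knots with bounded spacing ratios, $\int(\sum_s\alpha_sB_s)^2\asymp K^{-1}\sum_s\alpha_s^2$ (DeVore and Lorentz, 1993, Chapter 5). A positive definite matrix with bounded bandwidth and eigenvalues in $[c,C]$ has an inverse whose entries decay geometrically away from the diagonal, uniformly in the dimension (Demko, Moss and Smith, 1984).

(i) Let $x=(\beta',\alpha')'$. Condition (A1) gives $x'\ddot\ell^Px\ge c\operatorname{var}(x'V)$, and (A2) gives $\operatorname{var}(x'V)\ge c|\beta|^2$. The density bound and the first fact give

$$cK^{-1}\sum_{j,s}(\alpha_{s,j}-\bar\alpha_j)^2\le\operatorname{var}\{\alpha'B(Z)\}\le2\operatorname{var}(x'V)+C|\beta|^2.$$

The penalty contributes $\sum_j\bar\alpha_j^2$, which proves the first claim.

Write $H_0=H_1+H_2$, where $H_1$ is block diagonal. Its $\beta$ block is the identity, and its $j$th spline block has entries $E\{e^{\eta_0}\Lambda_0(Y)B_s(Z_j)B_{s'}(Z_j)\}$. The two facts give $\|H_1^{-1}D\|_\infty\le C$, while $|H_{2,ss'}|\le C\mu_s\mu_{s'}$.

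If $H_0x=Dy$ and $\|y\|_\infty\le1$, the first claim gives $x'Dx\le C$, and hence $\sum_s\mu_s|x_s|\le C$. Therefore $x=H_1^{-1}D(y-D^{-1}H_2x)$ satisfies $\|x\|_\infty\le C$.

(ii) We have $S_{00}^P\ge c$, and $S_{ss'}^P$ has supremum and total variation at most $C\mu_{ss'}$. The two Hessian integrands thus differ by at most $C\varepsilon\mu_{ss'}$. The population integrand has supremum and variation at most $C\mu_{ss'}$. Integration by parts against $\bar N_0-\bar N_0^P$ gives the Hessian bound. The gradient is treated in the same way.

(iii) The summands defining $S_{ss'}(t)$ at $\eta_0$ are bounded and have variance at most $C\mu_{ss'}$. Apply Bernstein's inequality on a grid of $m$ quantiles of $Y$, using both open and closed half-lines. With probability tending to one, all deviations are at most

$$C\sqrt{\mu_{ss'}\log m/m}+C\log m/m\le C\mu_{ss'}K\sqrt{\log m/m}.$$

The open intervals between grid points have population and empirical mass $O(\log m/m)$, which extends the bound to all $t$. The same argument applies to $\bar N_s$, to the counts in (C1) and (C2), and to the averages of $|V_sV_{s'}|$. The last averages are at most $C\mu_{ss'}$, so changing $\eta_0$ to $\eta$ adds at most $C\varepsilon\mu_{ss'}$. ∎

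*Proof of Theorem 3.* The bounds below hold with probability tending to one. Given its size, the pilot is an independent sample from $P$, and $r_0^*/r_0\to1$ in probability.

In the coarse basis, let $\theta^\circ$ consist of $\beta_0$ and the centred values of $g_j$ at points of the B-spline supports. Its predictor is within $C\omega(1/K_0)$ of $\eta_0$. By Lemma 4 in that basis, the pair $(\theta^\circ,H_0)$ satisfies the bounds of (C3) for the pilot data, with $\epsilon\le C\epsilon_n$. Lemma 2 puts the coarse fit within $C\epsilon_n$ of $\theta^\circ$. Consequently $\|\tilde\theta\|_\infty\le C$, and $\tilde\theta'V$ is uniformly within $C\epsilon_n$ of $\eta_0$.

Lemma 4 for the full data and the fine basis now gives (C1), (C2) and

$$\|D^{-1}\nabla L(\tilde\theta)\|_\infty+\|D^{-1}(\nabla^2L(\tilde\theta)-H_0)\|_\infty\le C\epsilon_n.$$

Consider the smoothed pilot law, which attaches $\eta=\tilde\theta'V_i$ to $(Y_i,\Delta_i,V_i^\circ)$. Those of its quantities $S_{ss'}$ and $\bar N_s$ that involve no spline are ordinary averages. Each of the others is the integral of one or two B-splines against a weighted histogram, with bin width $1/K_0$, in at most two coordinates of $Z$.

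Replacing $\eta$ by $\eta_0$ changes such a histogram by at most $C\epsilon_n$. By the argument for Lemma 4(iii), it is then within $CK_0\sqrt{\log r_0/r_0}$ of its mean, uniformly in $t$. By (A3), that mean is within $C\omega(1/K_0)$ of the corresponding weighted density. For $\bar N_s$ this uses

$$E\{\Delta I(Y\le t)\mid Z\}=\int_0^tE\{I(Y\ge u)e^{\eta_0}\mid Z\}\,d\Lambda_0(u).$$

The product of the B-splines involved has Lebesgue integral at most $C\mu_{ss'}$. Hence the smoothed law is $C\epsilon_n$-close to $P$, whatever the ratio $K/r_0$. Lemma 4(ii) gives $\|D^{-1}(\tilde H-H_0)\|_\infty\le C\epsilon_n$. Lemma 4(i) and a Neumann series give $\|\tilde H^{-1}D\|_\infty\le C$. Since $M\epsilon_n\to0$, (C3) follows.

Let $\varphi_i^P$ be (S2) with $h=e^{\eta_0}$, $v=[H_0^{-1}V]_\beta$ and the population functions $S,S_v,\bar N$. These vectors are bounded, independent and centred, with covariance $[H_0^{-1}\ddot\ell^PH_0^{-1}]_{\beta\beta}$.

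Summing the equations $H_0x=e_l$, $l\le p$, over a spline block shows that $x$ is centred. The penalty Hessian therefore annihilates $x$. So the covariance equals $[H_0^{-1}]_{\beta\beta}$, which dominates $([H_0]_{\beta\beta})^{-1}\succeq cI$.

The functions $h$ and $v$ built from $(\tilde\theta,\tilde H)$ are uniformly within $C\epsilon_n$ of their population versions, up to the irrelevant scale of $h$. Apply the uniform law of large numbers over half-lines, the Lipschitz property of (S2), and (S3). They give

$$\max_i|\varphi_i-\varphi_i^P|+\max_i|\varphi_i(w^0,\tilde\theta,\tilde H)-\varphi_i^P|=o_P(1).$$

This proves the eigenvalue bound in (C4), and also $n^{-1}\sum_i|\Psi\varphi_i|\ge c$. By Lemma 2, the substitute for $\Psi$ is consistent. Thus $\max_in|\pi_i-\pi_i^{\rm opt}|=o_P(1)$, and the truncation is inactive because $r=o(n)$. Both sets of probabilities are at least $\delta/n$. This proves (C4) and the claim about their ratio, and Theorem 1 gives the normal limit.

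Finally, (S2), (S3) and the maximal inequalities in Section S.2 give $\max_i|\varphi_i(w^*,\tilde\theta,\tilde H)-\varphi_i|=o_P(1)$. The matrix $rn^{-2}\sum_iw_i^{*2}\varphi_i^{\otimes2}$ has conditional mean $r\Sigma$, and its entries have conditional variance $O(1/r)$. Since $rn^{-2}\sum_iw_i^{*2}=O_P(1)$, we obtain $r(\hat\Sigma-\Sigma)\to0$ in probability. ∎

### S.4 Proof of Proposition 1

The assumptions imply $r_0=o(r)$. Let $\ell_m$ be the unweighted criterion for an independent sample of size $m$. We apply it to the pilot, the final subsample and the full data. With $\theta_0=(\beta_0,0)$, Lemmas 2 and 4 show that its centred minimizer is consistent in $\|\cdot\|_\infty$.

Reparametrize the splines modulo constants by a vector $\tilde B(Z)\in\mathbb R^{K-1}$ with mean zero and covariance $I/\kappa$, where $\kappa=P(\Delta=1)$. Equation (5) is unchanged, and $|\tilde B|^2\le CK$. By independence, the population criterion is a function of $\beta$ plus a function of $\alpha$. Its Hessian at $\theta_0$ is $\operatorname{diag}(\Psi_0,I)$ with $\Psi_0>0$.

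Differentiating $S_{ss'}$ in $\beta$ only inserts the bounded factor $X$. The proof of Lemma 4(ii) and (iii) therefore also applies to $\partial_\beta\ddot\ell$. Moreover, a symmetric matrix $R$ with $|R_{ss'}|\le\varepsilon\mu_{ss'}$ satisfies $|x'Rx|\le C\varepsilon\,x'Dx$. Hence, in spectral norm and uniformly on shrinking $\|\cdot\|_\infty$ neighbourhoods of $\theta_0$ in the original coefficients,

$$\nabla^2\ell_m=\operatorname{diag}(\Psi_0,I)+o_P(1),\qquad\nabla_\theta\nabla^2_{\alpha\beta}\ell_m=o_P(1).\tag{S4}$$

Let $\hat\Lambda$ and $\bar X$ be the Breslow estimator and the risk set mean of $X$ at $\theta_0$. Then

$$u_m:=-\nabla_\alpha\ell_m(\theta_0)=\frac1m\sum_iR_i\tilde B(Z_i),\qquad v_m:=\nabla^2_{\alpha\beta}\ell_m(\theta_0)=\frac1m\sum_iJ_i\tilde B(Z_i),$$

where

$$R_i=\Delta_i-e^{\beta_0X_i}\hat\Lambda(Y_i),\qquad J_i=e^{\beta_0X_i}\int_0^{Y_i}(X_i-\bar X)\,d\hat\Lambda.$$

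These coefficients are independent of the $Z_i$ and are bounded with probability tending to one. Conditioning on them shows that $|u_m|$ and $|v_m|$ are $O_P(\sqrt{K/m})$. It also shows that $v_m'u_m$ has conditional mean $(K-1)(\kappa m^2)^{-1}\sum_iR_iJ_i$ and conditional variance $O(K/m^2+K^2/m^3)$. Thus $v_m'u_m=\{b_1+o_P(1)\}K/m$, where $\kappa b_1$ is the limit of $m^{-1}\sum_iR_iJ_i$.

Given $X$ and $Y\ge t$, the population martingale residual has mean $-e^{\beta_0X}\Lambda_0(t)$. With $\bar x$ the limit of $\bar X$, it follows that

$$\kappa b_1=-\int_0^\tau E\big[I(Y\ge t)e^{2\beta_0X}\{X-\bar x(t)\}\big]\Lambda_0(t)\,d\Lambda_0(t).$$

The expectation is a positive multiple of the covariance of $X$ and $e^{\beta_0X}$ under the weighted risk set law. It has the strict sign of $\beta_0$, so $b_1\ne0$.

Expanding first in $\alpha$ and then in $\beta$, we obtain from (S4)

$$\nabla_\beta\ell_m=O_P(m^{-1/2})+\{\Psi_0+o_P(1)\}(\beta-\beta_0)+v_m'\alpha+o_P(|\alpha|^2),$$

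$$\nabla_\alpha\ell_m=-u_m+\alpha+o_P(|\alpha|+|\beta-\beta_0|).$$

By (S4), each minimizer is within $O_P(\sqrt{K/m})$ of $\theta_0$. The expansions then give $\hat\beta_F-\beta_0=O_P(n^{-1/2}+K/n)=o_P(K/r_0)$. Together with (S4), they also give

$$\tilde\alpha_0=u_{r_0}+o_P(\sqrt{K/r_0}),\qquad\tilde W_0'=v_{r_0}+o_P(\sqrt{K/r_0}).$$

Insert these in (5), using $|u_r|+|v_r|=o_P(\sqrt{K/r_0})$ and $r^{-1/2}=o(K/r_0)$. The result is

$$\{\Psi_0+o_P(1)\}(\beta^\dagger-\beta_0)=v_{r_0}'u_{r_0}+o_P(K/r_0).$$

The proposition follows with $b_0=b_1/\Psi_0$. ∎

### S.5 Proof of Theorem 4

*The family.* Select a number of order $K$ of interior B-splines $B_k$ whose supports have disjoint interiors. Then $c_K=\sum_k\int B_k^2\asymp1$.

We construct a smooth function $\psi_k$ on the support of $B_k$. On each knot interval, take a fixed rescaled bump supported inside the left half. Multiply it by the polynomial of degree at most $\varrho$ that makes its moments of order at most $\varrho$ agree with those of $B_k$ on that interval. This polynomial exists because the bump's moment matrix is positive definite. Construct $\chi_k$ likewise on the right halves.

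By scaling, $\psi_k$ and $\chi_k$ are bounded by $C$ and have Lipschitz constant at most $CK$. Their product is zero, and each has the same integral as $B_k$ against every spline.

Put $\gamma^2=2\rho_n/c_K$. For signs $\iota$ and $\sigma_k$, define

$$u=\gamma\sum_k\sigma_k\psi_k,\qquad m=\iota\gamma\sum_k\sigma_k\chi_k,\qquad\eta^\circ=\gamma\sum_k\sigma_kB_k.$$

Let $Z$ be uniform, and let $X=\pm1$ with $E(X\mid Z)=m(Z)$. Given $(X,Z)$, let $T$ and $T_c$ be independent exponentials with rates $1+u(Z)$ and $1-u(Z)$. Take $\tau=1$.

For large $n$ these laws satisfy (1) with $\beta_0=0$, as well as (A1) and (A2). They satisfy (A3) with $\omega(x)=C\sup_n\gamma_n\min(1,K_nx)$, which tends to zero with $x$ because $\gamma_n\to0$. Let $P_0$ denote the law with $\gamma=0$.

*The full data estimator.* The time $\min(T,T_c)$ is exponential with rate two and is independent of $(X,Z,I(T\le T_c))$. With $\kappa=(1-e^{-2})/2$, the population gradient at the predictor $\eta^\circ$ is therefore given by

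$$-\dot\ell_s=\kappa\Big[E\{V_s(1+u)\}-E(V_se^{\eta^\circ})\frac{E(1+u)}{Ee^{\eta^\circ}}\Big].$$

Since $\int u=\int\eta^\circ$, the ratio is $1+O(\gamma^2)$. Moment matching makes each spline coordinate $O(\gamma^2/K)$. The $\beta$ coordinate is

$$\kappa\int m(u-\eta^\circ)+O(\gamma^3)=-\kappa\iota c_K\gamma^2+O(\gamma^3).$$

By Lemma 4, the empirical gradient differs from these values by $o_P(\gamma^2)\mu_s$, uniformly in $s$ and over the family.

Take the centred coefficients of $\eta^\circ$ as $\tilde\theta$, and the matrix $H_0$ of $P_0$ as $\tilde H$. This matrix is block diagonal with $\beta\beta$ entry $\kappa$. Each law in the family, with predictor $\eta^\circ$, is $C\gamma$-close to $P_0$. So, with probability tending to one, Lemma 2 applies with $\epsilon\le C\gamma$ and $\|F_0\|_\infty\le C\gamma^2$. It gives, uniformly over the family,

$$\hat\beta_F=-\iota c_K\gamma^2+o_P(\gamma^2)=-2\iota\rho_n+o_P(\rho_n).\tag{S5}$$

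*Indistinguishability.* Condition on the sampled indices, which are independent of the data. Their number $N$ is at most $Cr$ with probability tending to one. The unsampled $Z_i$ have the same law throughout the family and can be treated as external randomization. We may also reveal the untruncated time and failure indicator of each sampled record.

One record then has density $1+\sum_k\sigma_kf_k$ with respect to $P_0$, where

$$f_k=\gamma\big[\iota\chi_k(Z)X+\psi_k(Z)\{2I(T\le T_c)-1\}\big].$$

Under $P_0$ the $f_k$ are centred and orthogonal, with a common second moment $v\le C\gamma^2/K$. Fix $\iota$ and average the likelihood of the $N$ records over independent uniform signs $\sigma_k$. Its second moment under $P_0$ is

$$E_{\sigma,\sigma'}\Big(1+v\sum_k\sigma_k\sigma_k'\Big)^N\le\{\cosh(Nv)\}^K\le\exp(Cr^2\rho_n^2/K)\to1.$$

Let $\bar P_+$ and $\bar P_-$ be the mixtures for $\iota=1$ and $\iota=-1$. The laws of any $\bar\beta$ under these mixtures are therefore at total variation distance $o(1)$. By (S5),

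$$\bar P_+(|\bar\beta-\hat\beta_F|\ge\rho_n)+\bar P_-(|\bar\beta-\hat\beta_F|\ge\rho_n)\ge\bar P_+(\bar\beta\ge0)+\bar P_-(\bar\beta<0)-o(1)\ge1-o(1).$$

Some member of the family thus has error probability at least $1/2-o(1)$. ∎

## References

Andoni, A., Krauthgamer, R. and Pogrow, Y. (2019). On solving linear systems in sublinear time. *Innovations in Theoretical Computer Science*.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Demko, S., Moss, W. F. and Smith, P. W. (1984). Decay rates for inverses of band matrices. *Math. Comp.* 43, 491–499.

DeVore, R. A. and Lorentz, G. G. (1993). *Constructive Approximation*. Springer.

Ermakov, S. M. (1973). The analogue of the Neumann–Ulam scheme in the nonlinear case. *Zh. Vychisl. Mat. Mat. Fiz.* 13.

Forsythe, G. E. and Leibler, R. A. (1950). Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4, 127–129.

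Goodman, L. A. (1961). Snowball sampling. *Ann. Math. Statist.* 32, 148–170.

Han, D., Sun, L., Wang, C., Wang, D., Wang, H. and Zhang, H. (2026). Efficient Poisson subsampling for the partially linear additive Cox model. arXiv:2608.19599.

Huang, J. (1999). Efficient estimation of the partly linear additive Cox model. *Ann. Statist.* 27, 1536–1563.

Keret, N. and Gorfine, M. (2023). Analyzing big EHR data: optimal Cox regression subsampling procedure with rare events. *J. Amer. Statist. Assoc.* 118, 2262–2275.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Lofgren, P., Banerjee, S. and Goel, A. (2016). Personalized PageRank estimation and search: a bidirectional approach. *ACM Conference on Web Search and Data Mining*.

Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 1026–1043.

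Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* 3, 1305–1321.

Su, M. and Wang, R. (2025). Moment-assisted subsampling method for Cox proportional hazards model with large-scale data. arXiv:2501.06924.

Wang, D., Wang, H. and Hu, Q. (2026). Maximum-variance-reduction stratification for improved subsampling. arXiv:2601.18075.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* 113, 829–844.

Wang, J., Zeng, D. and Lin, D. Y. (2024). Fitting the Cox proportional hazards model to big data. *Biometrics* 80, ujae018.

Wang, J., Zou, J. and Wang, H. (2022). Sampling with replacement vs Poisson sampling: a comparative study in optimal subsampling. *IEEE Trans. Inform. Theory* 68.

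Wright, D. (1989). The tree formulas for reversion of power series. *J. Pure Appl. Algebra* 57, 191–211.

Zhang, H., Zuo, L., Wang, H. and Sun, L. (2024). Approximating partial likelihood estimators via optimal subsampling. *J. Comput. Graph. Statist.* 33.
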